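# Tilted Screening for Gradient Learning: Fixed-Parameter Variable Selection for Polynomial, Convex and Homogeneous Targets under Unknown Dependent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast methods for nonlinear variable selection usually assume a special input law, or assume that relevant variables are visible marginally. We show that tilting the sample by the response removes both requirements for three classes of targets with polynomially bounded slope: polynomials, convex functions and positively homogeneous functions. The last class contains bias-free ReLU networks of any depth. The law of the $n$ inputs is unknown and may be dependent. It must have subexponential tails and satisfy a chi-square bound under translations, which holds for any law convolved with a nondegenerate Gaussian. The noise is independent of the inputs and needs no moments or symmetry. If the target depends on $k$ variables, each with an effect bounded below, we recover them exactly from $F\log n$ samples in time $Fn\log n$, where $F$ does not depend on $n$. If it depends on $k$ unknown linear features, we learn it up to an additive constant from $Fn\log n$ samples in time $Fn^3\log n$. When the gradient is locally Lipschitz, with a polynomially growing constant, we learn the gradient too. The factor $F$ is exponential in the remaining parameters. Exponential dependence on the translation constant is necessary unless sparse noisy parities can be learned in fixed polynomial time.

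**Keywords:** gradient learning; variable selection; dimension reduction; tilting; fixed-parameter tractability

## 1. Introduction

Suppose that a response depends on only $k$ of $n$ inputs, or on $k$ linear combinations of them. Gradient learning (GL) [1] looks for these features through the gradient of the regression function. Its appeal is that an irrelevant variable has a zero partial derivative, however it is correlated with the others. Liu et al. [2] combined GL with the tilted loss of [3]. They reported experiments with Cauchy noise, correlated inputs and no more samples than variables. The bounds in [1,2] do not cover that regime, because their convergence exponents are of order $1/n$. For fixed $k$, about $\log n$ samples suffice in principle, but the estimator of [4] searches through all subsets of $k$ variables.

Faster methods restrict the input law, or its relation to the target. Marginal screening [5] assumes that each relevant variable has a marginal effect. Convex targets can be screened when the input density is flat at the boundary [6]. There are efficient algorithms for sparse polynomials of independent uniform or Gaussian inputs [7], for one monomial of correlated Gaussian inputs [8], and for juntas under randomly perturbed Markov random fields [9].

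For linear features, inverse regression [10] needs a linearity condition on the inputs. Polynomial regression learns Lipschitz targets under an unknown strongly log-concave law, but it uses $n^{O(1/\alpha^2)}$ samples for accuracy $\alpha$ [11,12]. The results closest to ours are those of Chen and Meka [13] for polynomials, Chen, Klivans and Meka [14] for bias-free ReLU networks, and Diakonikolas et al. [15] for homogeneous Lipschitz targets. Their running times are fixed polynomials in $n$, and all three assume Gaussian inputs.

The Gaussian assumption matters in those proofs. It makes the irrelevant directions independent of the response, so that reweighting by the response changes the covariance only in relevant directions. Under dependence, the direction that changes most may be irrelevant. We show that irrelevant directions can do this only a bounded number of times. The contributions are as follows.

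- **Model-free screening.** For any locally Lipschitz target with $k$ features, we find a list of subspaces whose length does not depend on $n$. Orthogonally to one of them, the target varies over a long distance at most about as much as it does over a logarithmic distance (Theorem 1). The inputs need only Assumptions 1 and 2, and the noise only Assumption 3.
- **Fixed-parameter learning.** For polynomial, convex and homogeneous targets with polynomially bounded slope, this yields learning in fixed polynomial time. Under a signal condition it yields exact variable selection in nearly linear time (Theorem 2). Under extra smoothness it yields the gradient (Corollary 1). We know of no earlier guarantee of this kind for a nonparametric family of unknown dependent input laws without a marginal-signal condition.
- **A matching obstruction.** If sparse noisy parities are hard, the exponential dependence on the constant in Assumption 2 cannot be avoided (Proposition 1).

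Several ingredients are borrowed. Taking top eigenvectors among extreme responses, and iterating with a grid search, comes from [13,14]. Deleting points with a large projection is the filter of robust statistics [16], and we count its steps as in greedy set cover [17]. Complex exponentials of the response were used for dimension reduction in [18]. The new step is to run the filter until the tilted mass is exhausted, with no control over which directions it picks, and then to prove by a translation argument that it has picked a useful one.

Section 2 gives the learning objective and the main results. Section 3 describes and analyzes the screening algorithm. Section 4 gives hard instances, and Section 5 concludes.

## 2. Learning Objective

### 2.1. Gradient Learning with Imaginary Tilts

We observe independent copies $(x_j,y_j)$ of $(X,Y)$, where
$$Y=f(X)+\epsilon,\qquad X=(X^1,\dots,X^n)\sim\rho_X .$$
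The intercept is absorbed in $\epsilon$, so $f(0)=0$. We treat two settings together.

- In the *coordinate setting*, the admissible unit vectors are the coordinate vectors $e_l$ and their negatives.
- In the *subspace setting*, every unit vector is admissible.

A subspace $W$ is admissible if it is spanned by admissible vectors, and $\Pi_W$ is the orthogonal projection onto it. We assume that $f$ is measurable and that
$$f(x)=f(Qx),\qquad Q=\Pi_E,$$
for an unknown admissible subspace $E$ of dimension at most $k$. In the coordinate setting, $E=\operatorname{span}\{e_l:l\in S\}$, where $S$ is the set of relevant variables.

The tilted mean $t^{-1}\log\mathbb E[e^{tY}\mid X=x]$ equals $f(x)$ plus a constant when the noise is independent of $X$. For real $t$, it requires an exponential moment. For imaginary $t$ the underlying identity always holds:
$$\mathbb E[e^{\mathrm i\xi Y}\mid X=x]=\varphi(\xi)e^{\mathrm i\xi f(x)},\qquad \varphi(\xi)=\mathbb Ee^{\mathrm i\xi\epsilon}. \tag{1}$$

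Our estimator first produces a list $\mathcal L$ of admissible subspaces. For $W\in\mathcal L$, let $\mathcal H_W$ be a class of histograms in $\Pi_Wx$ with values in the complex unit disc. On $m$ fresh samples we solve
$$(\hat W,\hat h)\in\arg\min_{W\in\mathcal L,\ h\in\mathcal H_W}\Big\{\frac1m\sum_{j=1}^m|e^{\mathrm i\zeta y_j}-h(x_j)|^2+\lambda\dim W\Big\},\qquad \hat f=\frac{\operatorname{Arg}\hat h}{\zeta}. \tag{2}$$
Here $\operatorname{Arg}$ is the principal argument, with $\operatorname{Arg}0=0$. For each $W$, the inner problem is solved by cell averages. With an admissible orthonormal basis $(u_i)$ of $\hat W$ and a step $\eta$, the gradient estimate is
$$\widehat{\nabla f}(x)=\sum_i\frac{\hat f(x+\eta u_i)-\hat f(x)}{\eta}\,u_i. \tag{3}$$

For failure probability $\delta\in(0,1/2)$, we say that an algorithm has *cost* $F$ if it stays within the following bounds.

| Setting | Samples | Operations |
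|---|---|---|
| Coordinate | $F\log(n/\delta)$ | $Fn\log(n/\delta)$ |
| Subspace | $Fn\log(n/\delta)$ | $Fn^3\log(n/\delta)$ |

We count real arithmetic and elementary functions at unit cost, and a symmetric eigendecomposition as $O(n^3)$ operations. The letter $C$ denotes absolute constants.

### 2.2. Main Results

The algorithms know $k$ and the numerical constants in the assumptions, all of which are at least $1$. They do not know $\rho_X$ or the law of $\epsilon$.

**Assumption 1.** *For every admissible unit vector $v$ and every $s>0$, $\mathbb P(|v\cdot X|>s)\le2e^{-s}$.*

**Assumption 2.** *The law $\rho_X$ has a positive density $p$, and*
$$\int\frac{p(x-v)^2}{p(x)}\,dx\le Le^{L|v|^2}$$
*for every $v$ that lies in an admissible subspace of dimension at most $k$.*

**Assumption 3.** *The noise $\epsilon$ is independent of $X$, and $\mathbb P(|\epsilon|\le\sigma)\ge3/4$.*

**Remark 1.** Write $p=e^{-V}$. Assumption 2 holds whenever $V-L|x|^2/2$ is concave, because then $p(x-v)^2/p(x)\le e^{L|v|^2}p(x-2v)$. This covers every density with $\nabla^2V\preceq LI$, log-concave or not. It also covers every law convolved with $N(0,L^{-1}I)$. Multiplying the density by a factor bounded above and below only changes $L$.

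In the coordinate setting, Assumption 1 concerns single inputs, so the covariance may have eigenvalues of order $n$. Every noise law meets the quantile bound in Assumption 3 for some $\sigma$. After rescaling, the input and noise laws in the experiments of [2] satisfy all three assumptions.

**Lemma 1.** *Under Assumptions 1–3, the following hold.*

*(a) For admissible unit $v$ and integers $q\ge2$, $\mathbb E|v\cdot X|^q\le2\,q!$ and $(\mathbb E|QX|^q)^{1/q}\le q\sqrt k$. For admissible $W$ with $\dim W\le j$, $\mathbb P(|\Pi_WX|>s\sqrt j)\le2je^{-s}$.*

*(b) For $v$ as in Assumption 2, any measurable function $g$ and any Borel set $G$,*
$$\mathbb E|g(X+v)|\le\big(Le^{L|v|^2}\,\mathbb Eg(X)^2\big)^{1/2},\qquad \rho_X(G+v)\ge\frac{\rho_X(G)^2}{Le^{L|v|^2}}.$$

*(c) $\operatorname{Re}\varphi(\xi)\ge1/3$ for $|\xi|\le1/(2\sigma)$.*

**Proof of Lemma 1.** For (a), integrate the tail bound. Then apply Minkowski's inequality, or a union bound, in an admissible orthonormal basis. The first inequality in (b) is Cauchy–Schwarz, and the second follows by taking $g=\mathbf 1_{G+v}$. For (c), $\operatorname{Re}\varphi(\xi)\ge\frac34\cos\frac12-\frac14>\frac13$. □

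The first theorem places no condition on the shape of $f$.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $R,\Lambda\ge1$, and suppose that $f$ is $\Lambda$-Lipschitz on $\{|x|\le3R\}$. Fix an integer $H\ge\max\{10,k,L,\sigma,R,\Lambda\}$, and put*
$$r_*=176\,k\log H,\qquad \operatorname{osc}(a)=\sup_{|z|\le r_*}|f(a+z)-f(a)|.$$
*Algorithm 1 has cost $\exp(H^C)$. It returns a list $\mathcal L$ of at most $\exp(H^C)$ admissible subspaces, each of dimension at most $k$. With probability at least $1-\delta$, some $W\in\mathcal L$ satisfies*
$$|f(a+h)-f(a)|\le3\big(1+\operatorname{osc}(a)\big)\qquad\text{for all }a\in W,\ h\perp W,\ |a|\le R,\ |h|\le R. \tag{4}$$
*In the coordinate setting, this $W$ can be taken inside $E$.*

The proof is in Section 3. Inequality (4) compares variation over distance $R$ with variation over distance of order $k\log H$. For the following targets, it forces $f$ to be almost constant along $W^\perp$.

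**Assumption 4.** *For an integer $d\ge1$ and a constant $A$,*
$$|f(x)-f(x')|\le A\big(1+\max\{|x|,|x'|\}\big)^{d-1}|x-x'|\qquad\text{for all }x,x'.$$
*In addition, $f$ is a polynomial of degree at most $d$, or $f$ is convex, or $f(sx)=s^df(x)$ for all $s>0$ and all $x$.*

An $A$-Lipschitz ReLU network without biases satisfies Assumption 4 with $d=1$, whatever its depth and width. For such a network, $k$ can be taken to be the rank of the first layer.

**Lemma 2.** *Let Assumption 4 hold, let $W$ satisfy (4), and let $r_*\le b\le R/2$. If $|\Pi_{E+W}x|\le b$, then*
$$|f(x)-f(\Pi_Wx)|\le2dA(3b)^{d+1}/R .$$

**Proof of Lemma 2.** Replacing $x$ by $\Pi_{E+W}x$ changes neither $f(x)$ nor $\Pi_Wx$, so we may assume $|x|\le b$. Put $a=\Pi_Wx$ and $h=x-a$, and suppose $h\ne0$. By (4) and Assumption 4, the function $\psi(s)=f(a+sh/|h|)-f(a)$ satisfies
$$|\psi(s)|\le M':=6Ab(3b)^{d-1}\qquad\text{for }|s|\le R .$$

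If $f$ is convex, then $\psi(0)=0$ and $\psi(\pm R)\le M'$ give $|\psi(s)|\le M'|s|/R$.

If $f$ is a polynomial, Bernstein's inequality gives $|\psi'(s)|\le dM'/\sqrt{R^2-s^2}\le2dM'/R$ for $|s|\le R/2$. In both cases, take $s=|h|\le b$.

If $f$ is homogeneous, apply (4) to $(R/b)a$ and $(R/b)h$. The right side of (4) is then at most $6Ab(3R)^{d-1}$. Dividing by $(R/b)^d$ gives $|f(x)-f(a)|\le M'b/R$. □

**Theorem 2.** *Let Assumptions 1–4 hold. Let $\alpha\in(0,1)$ and $\Theta=\lceil10\,dkL\sigma A/\alpha\rceil$. Algorithm 1 followed by (2), with the parameters given in the proof, has cost $\exp(\Theta^{Cd^2})$. With probability at least $1-\delta$, it returns an admissible $\hat W$ with $\dim\hat W\le k$ and a function $\hat f$ of $\Pi_{\hat W}x$ such that*
$$\operatorname{Var}\big(\hat f(X)-f(X)\big)\le\alpha^2. \tag{5}$$
*In the coordinate setting, suppose in addition that*
$$\mathbb E\operatorname{Var}\big(f(X)\mid X^j,\ j\ne l\big)>\alpha^2\qquad\text{for every }l\in S. \tag{6}$$
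*Then, on the same event, the selected variables are exactly $S$.*

**Proof of Theorem 2.** *Parameters.* Set
$$b=\Theta^5,\quad R=\Theta^{100d},\quad H=\Theta^{100d^2},\quad \zeta=\frac1{4\sigma A(1+b)^d},\quad \lambda=\frac{\alpha^2\zeta^2}{450(k+1)}.$$
On the ball of radius $3R$, $f$ is Lipschitz with constant $A(1+3R)^{d-1}\le H$. We use repeatedly that $\Theta\ge10$, $kd\le\Theta/10$ and $d\log\Theta\le\Theta^2/40$. These give
$$r_*\le44\Theta^3\le b,\qquad \zeta^{-1}\le\Theta^{7d},\qquad \lambda\ge\Theta^{-17d}.$$
By Lemma 1(a), $(\mathbb Ef(X)^4)^{1/4}\le A(5d\sqrt k)^d\le\Theta^{2d}$. The same lemma shows that, for every admissible $W$ with $\dim W\le k$,
$$\mathbb P(|\Pi_{E+W}X|>b)\le\pi_b:=e^{-\Theta^4}\le\Theta^{-4000d}.$$

For $W\in\mathcal L$, divide $[-b,b]^{\dim W}$ into cubes of side $\Theta^{-100d}$, in an admissible orthonormal basis of $W$. Treat the rest of $W$ as one more cell. Let $\mathcal H_W$ consist of the functions of $\Pi_Wx$ that are constant on cells and take values in the unit disc. There are at most $\exp(\Theta^C)$ cells.

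*Approximation.* Apply Theorem 1 with failure probability $\delta/2$, and let $W_*\in\mathcal L$ satisfy (4). Put $h_0(x)=\varphi(\zeta)e^{\mathrm i\zeta f(x)}$. Define $h_*\in\mathcal H_{W_*}$ on each cube as the value of $h_0$ at its center, and as zero on the remaining cell.

Lemma 2 and Assumption 4 give $|h_*(x)-h_0(x)|\le\Theta^{-80d}$ whenever $|\Pi_{E+W_*}x|\le b$. Hence, with norms in $L^2(\rho_X)$,
$$\|h_*-h_0\|^2\le\Theta^{-160d}+4\pi_b\le\lambda/4 .$$

*Estimation.* The loss in (2) lies in $[0,4]$ and is $4$-Lipschitz in the value of $h$. Discretize the disc at scale $\lambda/100$, and apply Hoeffding's inequality with a union bound. With $m=\exp(\Theta^{Cd^2})\log(1/\delta)$ samples, all empirical risks in (2) are within $\lambda/8$ of their means, with probability at least $1-\delta/2$.

By (1), the mean risk of $h$ is $\|h-h_0\|^2$ plus a constant. Therefore
$$\|\hat h-h_0\|^2+\lambda\dim\hat W\le\lambda/2+\lambda\dim W_* .$$
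It follows that $\dim\hat W\le\dim W_*$ and $\|\hat h-h_0\|^2\le(k+1)\lambda$.

*From $\hat h$ to $\hat f$.* Let $c=\operatorname{Arg}\varphi(\zeta)/\zeta$. By Lemma 1(c), $|h_0|\ge1/3$ and $|\zeta c|<1.24$. If $|Qx|\le b$, then $|\zeta f(x)|\le1/4$, so $\operatorname{Arg}h_0(x)=\zeta(c+f(x))$ lies in $(-\pi/2,\pi/2)$.

For complex $z,z'$ with $\operatorname{Re}z>0$, we have $|\operatorname{Arg}z'-\operatorname{Arg}z|\le5|z'-z|/|z|$. Indeed, the left side is at most $\arcsin(|z'-z|/|z|)$ when $|z'-z|<|z|$, and at most $3\pi/2$ otherwise. Thus $|\hat f-c-f|\le15|\hat h-h_0|/\zeta$ on $\{|Qx|\le b\}$. Elsewhere, $|\hat f-c-f|\le5/\zeta+|f|$. Consequently,
$$\|\hat f-c-f\|^2\le\frac{225(k+1)\lambda}{\zeta^2}+\frac{50\pi_b}{\zeta^2}+2\Theta^{4d}\sqrt{\pi_b}\le\alpha^2 .$$
This proves (5).

*Selection.* If some $l\in S$ were not selected, $\hat f-c$ would be a function of the other inputs. Then (6) would contradict the last display. So $\hat W\supseteq E$. Since $W_*\subseteq E$, we also have $\dim\hat W\le\dim E$, and hence $\hat W=E$. □

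Condition (6) says only that deleting a relevant variable increases the best achievable prediction error. It allows every relevant variable to be uncorrelated with $f(X)$.

**Corollary 1.** *Let Assumptions 1–4 hold, and let $\alpha$ and $\Theta$ be as in Theorem 2. Suppose also that $f$ is differentiable and that*
$$|\nabla f(x)-\nabla f(x')|\le A\big(1+\max\{|x|,|x'|\}\big)^d|x-x'| .$$
*At cost $\exp(\Theta^{Cd^3})$, the estimate (3) satisfies, with probability at least $1-\delta$,*
$$\mathbb E\,\big|\widehat{\nabla f}(X)-\nabla f(X)\big|\le\alpha .$$
*If $\mathbb E|v\cdot\nabla f(X)|\ge\gamma$ for every unit $v\in E$, then also $\|(I-\Pi_{\hat W})Q\|_{\rm op}\le\alpha/\gamma$.*

**Proof of Corollary 1.** Apply Theorem 2 with accuracy $\alpha'=\Theta^{-d-2}$, and take $\eta=\Theta^{-d-1}$. Extend $(u_i)$ to an admissible orthonormal basis of $\hat W+E$, which has at most $2k$ elements. The difference quotients of $\hat f$ vanish in the added directions, and $\nabla f$ takes values in $E$.

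Let $g$ be $\hat f-f$ minus its mean. Since $L\eta^2\le1$, Lemma 1(b) gives $\mathbb E|g(X+\eta u_i)|\le2\sqrt L\,\alpha'$. Each difference quotient of $f$ is within $A\eta(2+|Qx|)^d$ of $u_i\cdot\nabla f(x)$. By Lemma 1(a), $\mathbb E(2+|QX|)^d\le\Theta^d$. The total error is therefore at most
$$2k\big(3\sqrt L\,\alpha'/\eta+A\eta\Theta^d\big)\le\alpha .$$

For the last claim, let $v\in E$ be a top right singular vector of $T=(I-\Pi_{\hat W})Q$. Since $\widehat{\nabla f}\in\hat W$, we have $\|T\|_{\rm op}|v\cdot\nabla f|\le|T\nabla f|\le|\widehat{\nabla f}-\nabla f|$. Take expectations. □

**Remark 2.** For $d=1$, the factor in Theorem 2 is $\exp(\operatorname{poly}(k,L,\sigma,A,1/\alpha))$. The dependence on $n$ in the coordinate setting is the same for all $k$ and $d$. By comparison, subset search takes time of order $n^k$, and regression on all monomials takes at least $n^d$. For Gaussian inputs, the specialized algorithms of [7,13,14] are faster than ours.

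## 3. Computing Algorithm

We now prove Theorem 1. Throughout this section its assumptions hold, and
$$N=2H^4,\quad \xi=\frac1{8H^6},\quad B=e^{H^6},\quad p_0=e^{-H^4},\quad J=H^{21},\quad \Gamma=e^{H^7},\quad r=22\sqrt k\log H .$$
Note that $r_*=8\sqrt k\,r$ and $9\cdot2^{-N}\le p_0$.

Let $\mathcal T$ be the set of functions
$$w(y)=\beta_0+\sum_{j=1}^N\big(\beta_j\cos(2j\xi y)+\beta_j'\sin(2j\xi y)\big)$$
whose coefficients are multiples of $2^{-N}/(2N+1)$ in $[-3B,3B]$. These are combinations of imaginary tilts. There are at most $\exp(H^C)$ of them, and each is bounded by $B^2$.

Given $w\in\mathcal T$, a set $D\subseteq\mathbb R^n$ and a batch of $m_0$ samples, define the tilted second moment
$$\hat q(v)=\frac1{m_0}\sum_{j=1}^{m_0}w(y_j)\,\mathbf 1_D(x_j)\,(v\cdot x_j)^2\,\chi_j. \tag{7}$$
The truncation is $\chi_j=\mathbf 1\{(v\cdot x_j)^2\le\Gamma\}$ in the coordinate setting and $\chi_j=\mathbf 1\{|x_j|^2\le\Gamma n\}$ in the subspace setting. Maximizing $\hat q$ over admissible unit vectors orthogonal to a given admissible subspace takes one scan of the coordinates or one eigendecomposition.

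**Algorithm 1. Tilted screening.**

Grow a tree of admissible subspaces from the root $\{0\}$. Consider each node $W\ne\mathbb R^n$ of depth less than $8H^5$, and fix an admissible orthonormal basis of it. For each $a'\in W$ with integer coordinates and $|a'|\le R$, and each $w\in\mathcal T$, perform the following run.

1. Set $D_0=\{x:|\Pi_Wx-a'|\le3r\}$.
2. For $j=1,\dots,J$, compute (7) with $D=D_{j-1}$ on a fresh batch. Let $v_j$ maximize $\hat q$ over admissible unit vectors orthogonal to $W$. Set $D_j=D_{j-1}\cap\{x:|v_j\cdot x|\le2r\}$.
3. Put $W'=\operatorname{span}(v_1,\dots,v_J)$, and add children to $W$ as follows.
   - *Coordinate setting:* if $\dim W<k$, add $W+\operatorname{span}(v_j)$ for each $j$.
   - *Subspace setting:* fix an orthonormal basis of $W+W'$. Add the span of every $k$-tuple of vectors in $W+W'$ whose coordinates are multiples of $H^{-14}$ in $[-1,1]$.

Return the list $\mathcal L$ of all nodes.

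Each node has at most $\exp(H^C)$ children. After enlarging $C$, the numbers of nodes and of batches are also at most $\exp(H^C)$.

The first lemma shows that some weight in $\mathcal T$ isolates large deviations of $f$, whatever the noise law.

**Lemma 3.** *Let $c\in\mathbb R$ and $1\le M\le H^2$. There are $w\in\mathcal T$ and $\Psi:\mathbb R\to[0,B]$ such that $|\mathbb Ew(u+\epsilon)-\Psi(u)|\le2^{-N}$ for all $u$, and*
$$\Psi(u)\le2^{-N}\ \text{ if }|u-c|\le M,\qquad \Psi(u)\ge1\ \text{ if }2M\le|u-c|\le2H^2 .$$

**Proof of Lemma 3.** Take
$$\Psi(u)=\Big(\frac{\sin(\xi(u-c))}{\sin(2\xi M)}\Big)^{2N}.$$
The sine is increasing on $[0,2\xi H^2]$, which gives the lower bound. Since $\sin(2\xi M)\ge\frac32\sin(\xi M)$, we have $\Psi(u)\le(2/3)^{2N}\le2^{-N}$ for $|u-c|\le M$.

By the binomial formula, $\Psi(u)=\sum_{|j|\le N}\gamma_je^{2\mathrm ij\xi u}$ with
$$\sum_j|\gamma_j|=\sin(2\xi M)^{-2N}\le\xi^{-2N}\le B .$$
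Since $2N\xi\le1/(2\sigma)$, Lemma 1(c) gives $|\varphi(2j\xi)|\ge1/3$ for $|j|\le N$. The function
$$w_*(y)=\sum_{|j|\le N}\frac{\gamma_j}{\varphi(2j\xi)}\,e^{2\mathrm ij\xi y}$$
is real and satisfies $\mathbb Ew_*(u+\epsilon)=\Psi(u)$. Its sine and cosine coefficients lie in $[-3B,3B]$. Rounding them toward zero gives $w\in\mathcal T$ with $\sup|w-w_*|\le2^{-N}$. □

**Lemma 4.** *Take $m_0=\exp(H^C)\log(n/\delta)$ in the coordinate setting, and $n$ times as many in the subspace setting. With probability at least $1-\delta$, at every step and for all admissible unit $v$,*
$$\big|\hat q(v)-\mathbb E[w(Y)\mathbf 1_D(X)(v\cdot X)^2]\big|\le2^{-N}. \tag{9}$$

**Proof of Lemma 4.** Condition on the earlier batches, so that $D$ is fixed. By Lemma 1(a), $\mathbb E(v\cdot X)^2\le4$ and $\mathbb E(v\cdot X)^4\le48$.

In the coordinate setting, truncation changes the mean by at most $48B^2/\Gamma$. In the subspace setting, $\mathbb P(|X|^2>\Gamma n)\le4/\Gamma$, so it changes the mean by at most $B^2\sqrt{192/\Gamma}$. Both are below $2^{-N-1}$.

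In the coordinate setting, the summands are bounded by $B^2\Gamma$. Apply Hoeffding's inequality to each coordinate.

In the subspace setting, $\hat q$ is the quadratic form of an average of independent, identically distributed symmetric matrices $Z_j$. They satisfy $\|Z_j\|_{\rm op}\le K_1=B^2\Gamma n$ and $\|\mathbb EZ_j^2\|_{\rm op}\le K_2=4B^4\Gamma n$. The matrix Bernstein inequality [19] bounds the probability of an operator-norm deviation of at least $s$ by
$$2n\exp\Big(-\frac{m_0s^2}{2K_2+4K_1s/3}\Big).$$
Take $s=2^{-N-1}$. A union bound over the batches completes the proof. □

From now on, assume that (9) holds at every step. Fix a node $W$ of depth less than $8H^5$ that violates (4), and write $P=\Pi_W$. In the coordinate setting, assume also that $W\subseteq E$. There are $a\in W$ and $h\perp W$, both of norm at most $R$, such that
$$|f(a+h)-f(a)|>3M,\qquad M:=1+\operatorname{osc}(a). \tag{10}$$
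In the coordinate setting we replace $h$ by $Qh$, which preserves these properties.

Inequality (10) forces $|h|>r_*$, so $r\le r_*<R$. It also gives $3M<\Lambda R\le H^2$.

Choose $a'$ by rounding the coordinates of $a$ toward zero, so that $|a-a'|\le\sqrt k\le r$. Choose $w$ and $\Psi$ from Lemma 3 with $c=f(a)$. We study the run with this $a'$ and $w$ through the positive measure
$$\nu(dx)=\Psi(f(x))\,\mathbf 1\{|f(x)-f(a)|>M\}\,\rho_X(dx).$$
Its density with respect to $\rho_X$ is within $2\cdot2^{-N}$ of $\mathbb E[w(Y)\mid X=x]$. Put $q_j(v)=\int_{D_{j-1}}(v\cdot x)^2\,d\nu$. By (9) and $\mathbb E(v\cdot X)^2\le4$, at step $j$ we have
$$|\hat q(v)-q_j(v)|\le9\cdot2^{-N}\le p_0\qquad\text{for all admissible unit }v. \tag{11}$$

The next lemma shows that the run exhausts $\nu$. It does not require any $v_j$ to be relevant.

**Lemma 5.** $\nu(D_J)<p_0$.

**Proof of Lemma 5.** Let $x\in D_0$ satisfy $|f(x)-f(a)|>M$, and put $\tilde x=Px+Q(I-P)x$. Then $Q\tilde x=Qx$, so $f(\tilde x)=f(x)$. By the definition of $M$, this forces $|\tilde x-a|>r_*$. Since $|Px-a|\le4r$,
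$$|Q(I-P)x|>r_*-4r\ge4\sqrt k\,r .$$

Let $(u_i)$ be an admissible orthonormal basis of $E$. Then
$$|Q(I-P)x|^2=\sum_i\big((I-P)u_i\cdot x\big)^2 .$$
Each $(I-P)u_i$ has norm at most $1$, and is either zero or a multiple of an admissible unit vector orthogonal to $W$. Integrate over $D_{j-1}$. Since there are at most $k$ terms, one such unit vector $v$ satisfies $q_j(v)\ge16r^2\nu(D_{j-1})$.

Suppose that $\nu(D_J)\ge p_0$. Then $\nu(D_{j-1})\ge p_0$ for all $j\le J$, and (11) gives
$$q_j(v_j)\ge16r^2\nu(D_{j-1})-2p_0\ge14r^2\nu(D_{j-1}).$$
On the other hand, split the integral at $|v_j\cdot x|=2r$ and at $|v_j\cdot x|=H^7$:
$$q_j(v_j)\le4r^2\nu(D_{j-1})+H^{14}\nu(D_{j-1}\setminus D_j)+B\int_{|v_j\cdot x|>H^7}(v_j\cdot x)^2\,d\rho_X .$$
By Cauchy–Schwarz and Assumption 1, the last term is at most $10Be^{-H^7/2}\le p_0\le r^2\nu(D_{j-1})$.

Comparing the two bounds gives $\nu(D_j)\le(1-H^{-14})\nu(D_{j-1})$. Hence $\nu(D_J)\le Be^{-H^7}<p_0$, a contradiction. □

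Next we show that irrelevant directions alone cannot exhaust $\nu$. Each slab removes very little of the untilted mass, and what remains can be translated into the region where $\Psi\circ f\ge1$.

**Lemma 6.** *With $P'=\Pi_{W'}$, we have $\|QP'\|_{\rm op}>1/(2H^2)$.*

**Proof of Lemma 6.** Put $\kappa=1/(2\Lambda)$. Since $|h|\le R$ and $\Lambda R\le H^2$, it suffices to prove $|QP'h|>\kappa$. Suppose that $|QP'h|\le\kappa$. Let
$$G=\{x:\ |Px|\le r,\ |Qx|\le r,\ |v_j\cdot x|\le r\text{ for all }j\le J\}.$$
By Assumption 1 and Lemma 1(a), $\rho_X(G)\ge1-(4k+2J)H^{-22}\ge1/2$.

The ball of radius $r$ in $E$ is covered by at most $(3r/\kappa)^k\le(6H^2)^H$ balls of radius $\kappa$ centered in it. So there is $u\in E$ with $|u|\le r$ such that
$$G_0=G\cap\{x:|Qx-u|\le\kappa\}\qquad\text{satisfies}\qquad\rho_X(G_0)\ge\tfrac12(6H^2)^{-H}.$$

Define
$$z=a+(h-P'h)-u .$$
Then $|z|\le3R$. In the coordinate setting, $a$, $h$, $P'h$ and $u$ all lie in $E$, so $z\in E$. Thus Assumption 2 applies to $z$ in both settings.

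Let $x\in G_0$ and $x'=x+z$. Recall that $W'\perp W$ and $h\perp W$. We check three facts.

- For each $j$, $v_j\cdot x'=v_j\cdot x-v_j\cdot u$. Hence $|v_j\cdot x'|\le2r$.
- We have $Px'=Px+a-Pu$. Hence $|Px'-a'|\le3r$.
- We have $Qx'-Q(a+h)=(Qx-u)-QP'h$, which has norm at most $2\kappa$. Both $Qx'$ and $Q(a+h)$ lie in the ball of radius $3R$. Hence $|f(x')-f(a+h)|\le1$.

The first two facts say that $x'\in D_J$. The third, together with (10), gives
$$2M<|f(x')-f(a)|\le\Lambda R+1\le2H^2 .$$
So the density of $\nu$ with respect to $\rho_X$ is at least $1$ on $G_0+z$. By Lemma 1(b),
$$\nu(D_J)\ge\rho_X(G_0+z)\ge\frac{(6H^2)^{-2H}}{4H}\,e^{-9H^3}>e^{-H^4}=p_0 ,$$
where the strict inequality uses $H\ge10$. This contradicts Lemma 5. □

**Proof of Theorem 1.** The cost and the length of the list follow from the size of the tree and Lemma 4. It remains to find a node that satisfies (4), on the event (9). Define
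$$\Phi(W)=\operatorname{tr}(Q\Pi_W)=\sum_i\big(1-\operatorname{dist}(u_i,W)^2\big),$$
where $(u_i)$ is an orthonormal basis of $E$. Then $0\le\Phi(W)\le\dim E$. Equality on the right means $W\supseteq E$, in which case (4) holds.

We claim that a node $W$ as fixed before (10) has a child whose value of $\Phi$ is larger by at least $1/(8H^4)$.

In the coordinate setting, Lemma 6 gives $QP'\ne0$, so some $v_j$ lies in $E$. The child $W+\operatorname{span}(v_j)$ lies in $E$ and increases $\Phi$ by $1$.

In the subspace setting, put $V=W+W'$. Since $W'\perp W$, Lemma 6 gives
$$\Phi(V)=\Phi(W)+\operatorname{tr}(QP')\ge\Phi(W)+\frac1{4H^4}.$$
Round each $\Pi_Vu_i$ toward zero to a grid vector $\tilde u_i\in V$, as in step 3. Then $|\tilde u_i-\Pi_Vu_i|^2\le(k+J)H^{-28}\le2H^{-7}$. The span $\tilde W$ of these vectors is a child of $W$. By Pythagoras' theorem,
$$\operatorname{dist}(u_i,\tilde W)^2\le|u_i-\tilde u_i|^2\le\operatorname{dist}(u_i,V)^2+2H^{-7}.$$
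Thus $\Phi(\tilde W)\ge\Phi(V)-2H^{-6}\ge\Phi(W)+1/(8H^4)$, which proves the claim.

Start at the root and follow such children for as long as (4) fails. Since $\dim E\le H$, this reaches a node satisfying (4) at depth at most $8H^5$. In the coordinate setting, the path stays inside $E$. □

## 4. Hard Instances

The constants above are too large for simulation to be informative. We examine instead whether the assumptions are needed.

In the *sparse noisy parity* problem, one observes pairs $(\omega,\beta)$. The vector $\omega$ is uniform on $\{-1,1\}^n$. The label $\beta$ equals $\prod_{l\in S_0}\omega_l$, flipped independently with probability $1/10$. The task is to find $S_0$. The best known algorithms take time $n^{\Omega(|S_0|)}$ [20].

**Proposition 1.** *Work in the coordinate setting, with standard Cauchy noise and with $1$-Lipschitz targets that are positively homogeneous of degree one. Suppose that, under Assumptions 1 and 2, some algorithm returns with probability $9/10$ a set of at most $k$ variables and a function of them that satisfies (5) with $\alpha=1/10$. Suppose that its running time is $F(k)\,e^{o(L)}n^c$ for a constant $c$. Then, for every fixed $k$ and all large $n$, noisy parities on $k-1$ variables can be found with probability at least $4/5$ in time $O_k(n^{c+2})$.*

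**Proof of Proposition 1.** Put $L=128(c+2)\log n$, and let $G_0,\dots,G_n$ be independent standard Gaussian variables. From a parity example $(\omega,\beta)$, form
$$X^0=\tfrac14+G_0/\sqrt L,\qquad X^l=\tfrac12\omega_l+G_l/\sqrt L\quad(1\le l\le n).$$
Assumption 1 holds because $L\ge64$, and Assumption 2 holds by Remark 1. With $S=S_0\cup\{0\}$, let
$$f(x)=\Big(\prod_{l\in S}\operatorname{sign}x^l\Big)\min_{l\in S}|x^l| .$$
This function is $1$-Lipschitz and positively homogeneous of degree one. Outside an event of probability at most $2ke^{-L/128}$, we have $|G_l|/\sqrt L\le1/8$ for all $l\in S$. In that case $1/8\le X^0\le3/8$ and $f(X)=X^0\prod_{l\in S_0}\omega_l$.

We simulate the response by a rejection kernel, in the manner of [21]. Given $X^0$, let $g_{\pm1}$ be the density of $\pm X^0+\epsilon$. The logarithm of the Cauchy density is $1$-Lipschitz. So, when $|X^0|\le1$, the ratio $g_1/g_{-1}$ lies between $1/9$ and $9$. In that case draw $Y$ from the probability density $(9g_\beta-g_{-\beta})/8$, by rejection from $g_\beta$. Otherwise set $Y=0$.

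When $|X^0|\le1$, averaging over the flip of $\beta$ shows that $Y$ has exactly the law of $X^0\prod_{l\in S_0}\omega_l+\epsilon$. Each simulated sample is therefore within $2kn^{-c-2}$ in total variation of a sample from the regression model. The algorithm reads $O_k(n^{c+o(1)})$ samples, so the total error tends to zero.

For $l\in S_0$, the function $f$ is odd in $x^l$, and $X^l$ is symmetric and independent of the other inputs. The left side of (6) thus equals $\mathbb Ef(X)^2$, which exceeds $1/100$ for large $n$. So (5) forces the returned set to contain $S_0$. Testing its subsets on $O_k(1)$ fresh parity examples identifies $S_0$ with probability at least $0.99$. □

Some condition on the shape of the target is also needed for screening. Let the inputs be independent Gaussian variables with distribution function $F_0$, and let $f$ be
$$\cos\Big(2\pi\sum_{l\in S}F_0(x^l)\Big)$$
minus its value at zero. This target is Lipschitz and real analytic. Yet $Y$ is independent of every set of inputs that does not contain all of $S$, since a uniform variable added modulo one hides the other terms. Theorem 1 remains true here, but it is uninformative because $f$ is bounded.

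## 5. Conclusions

For polynomial, convex and homogeneous targets with polynomially bounded slope, fixed-parameter variable selection and dimension reduction do not require Gaussian inputs or marginal signals. It is enough that the inputs have subexponential tails and a chi-square bound under translations, and that the noise is independent of them. Tilting by the response exposes a set of extreme points. Greedy filtering removes that set in a number of steps independent of $n$, and a translation argument shows that it must find a useful direction on the way.

The result determines the polynomial order in $n$ that suffices, and it is not a practical procedure. We have not determined the best dependence on $k$, $d$ or $\alpha$. The proof uses unbounded support and independent noise, so it does not cover compactly supported inputs or heteroscedastic errors. It is also open whether the enumeration of weights and subspaces can be replaced by gradient descent on a tilted objective.
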